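# A Second-Moment Proof of the Consistency of Cumulative Slicing Estimation in High Dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract:** Cumulative slicing estimation (CUME) recovers the central subspace of a regression without a choice of slices. Wang, Yu and Zhu (2021) proved that, with $p$ subGaussian covariates and $n$ observations, its squared error is $O_p\{\max(p,\log n)/n\}$ when $p=o(n)$. We give a short, elementary proof of this theorem, with the rate $p/n$. The CUME matrix is handled by computing the second moment of one sum of orthogonal random vectors. That step requires no uniform convergence, U-statistic theory, covering argument or exponential inequality, and it holds whenever the covariates have finite variances. SubGaussian tails enter only through the textbook bound for the sample covariance matrix. We also give short proofs of the accompanying inconsistency example and of the rates for the sparse estimate, in both cases with sharper bounds.

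*Key words and phrases:* Central subspace, cumulative slicing estimation, second moment, sufficient dimension reduction, thresholding.

## 1. Introduction

### 1.1. Background

A response $Y\in\mathbb R$ often depends on a long covariate vector $\mathbf x=(X_1,\dots,X_p)^{\mathrm T}$ through only a few linear combinations. Sufficient dimension reduction (Cook (1998)) expresses this by requiring that

$$Y\perp\!\!\!\perp \mathbf x\mid \mathbf B^{\mathrm T}\mathbf x \tag{1.1}$$

for a matrix $\mathbf B$ with few columns. The smallest such column space, when it exists, is the central subspace $\mathcal S_{Y|\mathbf x}$.

Sliced inverse regression (Li (1991)) estimates this space by averaging the covariates over disjoint ranges of the response. Lin, Zhao and Liu (2018) established its consistency for $p=o(n)$, at a rate that involves the number of slices. The CUME method of Zhu, Zhu and Feng (2010) uses all the half-lines $(-\infty,y]$ instead. It is built on

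$$\mathbf m(y)=\operatorname{cov}\{\mathbf x,I(Y\le y)\},\qquad \boldsymbol\Lambda=E\{\mathbf m(Y)\mathbf m^{\mathrm T}(Y)\}.$$

The main theorem of Wang, Yu and Zhu (2021, Thm. 1) states that the moment estimates of $\boldsymbol\Lambda$ and of the projection onto $\mathcal S_{Y|\mathbf x}$ have squared error $O_p\{\max(p,\log n)/n\}$ when $p=o(n)$.

### 1.2. Difficulties in the existing proofs

The estimate of $\boldsymbol\Lambda$ evaluates an empirical curve $\widehat{\mathbf m}$ at the same responses from which the curve was computed. Its summands are therefore dependent. Earlier work deals with this dependence in two ways, which we describe following the accounts in the main texts of the papers.

Wang, Yu and Zhu (2021) control $\widehat{\mathbf m}(y)$ uniformly in $y$, using exponential inequalities. They trace the term $\log n$ to this step and conjecture that it can be dropped.

Liu, Zhang and Li (2026, Thms. 2 and 3) obtain the spectral norm rate $(p/n)^{1/2}$ for a projection-averaged matrix, which is proportional to $\boldsymbol\Lambda$ when $Y$ is univariate and continuous. They write the estimate as a triple sum and combine U-statistic theory with the Chernoff method, which also gives an exponential tail bound. In view of their work, we do not claim the removal of $\log n$ as new. U-statistics likewise underlie the entrywise bound of Mai et al. (2023) for a related slicing-free matrix.

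### 1.3. Contributions to the literature

We show that neither tool is needed. The estimate of $\boldsymbol\Lambda$ is a Gram matrix, so its error is governed by the *average* of the squared errors $\|\widehat{\mathbf m}(Y_k)-\mathbf m(Y_k)\|^2$. Dependence among the terms of an average does not affect its expectation. It thus suffices to consider $k=1$, where the error is, apart from centering, a mean of orthogonal vectors.

This calculation bounds the Frobenius norm of the error. For the sample covariance matrix, that norm would lose a factor of $p^{1/2}$. For the CUME matrix nothing is lost, because the length of $\mathbf m(y)$ is bounded independently of $p$. The calculation allows heavy-tailed covariates and an arbitrary response distribution, including ties.

The individual tools are classical. Gram factorizations are common in the analysis of sliced inverse regression. Mean square calculations in the Hilbert–Schmidt norm are customary for functional data, a setting in which Yao, Lei and Wu (2015) studied cumulative slicing. Our covariance step is the usual net argument (Vershynin (2018)), and our eigenvector step is an easy case of the theorem of Davis and Kahan (1970); see also Yu, Wang and Samworth (2015). We write out both steps, so that the only concentration result quoted in the proof of the main theorem is the scalar Bernstein inequality.

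Section 2 states the main theorem, followed by the inconsistency example and the sparse results. Section 3 contains closing remarks. The proofs are given in full in the Supplementary Material, where Section S1 alone proves the main theorem.

## 2. Main Results

### 2.1. Definitions and notation

Let $(\mathbf x_i,Y_i)$, $i=1,\dots,n$, be independent copies of $(\mathbf x,Y)$. The dimension and the distribution may change with $n$. We write $\|\cdot\|$ for the Euclidean norm of a vector and the spectral norm of a matrix, and $\|\cdot\|_F$ for the Frobenius norm. In addition,

$$\|\mathbf A\|_\infty=\max_{k,l}|\mathbf A_{k,l}|,\qquad \|\mathbf A\|_1=\max_k\sum_l|\mathbf A_{k,l}|.$$

A symmetric matrix $\mathbf A$ satisfies $\|\mathbf A\|\le\|\mathbf A\|_1$, and its eigenvalues are denoted by $\lambda_1(\mathbf A)\ge\dots\ge\lambda_p(\mathbf A)$. Put

$$\boldsymbol\Sigma=\operatorname{var}(\mathbf x),\qquad \boldsymbol\Omega=\boldsymbol\Sigma^{-1},\qquad \boldsymbol\Theta=\boldsymbol\Omega\boldsymbol\Lambda\boldsymbol\Omega,\qquad d=\operatorname{rank}(\boldsymbol\Lambda).$$

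Let $\mathbf P$ be the orthogonal projection onto $\operatorname{span}(\boldsymbol\Theta)$. In the setting of Wang, Yu and Zhu (2021), where the linearity condition holds and $d$ is the structural dimension, this space is $\mathcal S_{Y|\mathbf x}$. We make no other use of (1.1).

The *leading projection* of a symmetric matrix is the orthogonal projection onto the span of $d$ orthonormal eigenvectors belonging to its $d$ largest eigenvalues. Ties may be broken arbitrarily. The trace correlation of an estimated projection $\widehat{\mathbf P}$ is $r^2(d)=\operatorname{trace}(\widehat{\mathbf P}\mathbf P)/d$.

### 2.2. The moment estimate when $p=o(n)$

With $\overline{\mathbf x}$ denoting the sample mean, define

$$\widehat{\mathbf m}(y)=\frac1n\sum_{i=1}^n(\mathbf x_i-\overline{\mathbf x})I(Y_i\le y),\qquad \widehat{\boldsymbol\Lambda}=\frac1n\sum_{k=1}^n\widehat{\mathbf m}(Y_k)\widehat{\mathbf m}^{\mathrm T}(Y_k),$$

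$$\widehat{\boldsymbol\Sigma}=\frac1n\sum_{i=1}^n(\mathbf x_i-\overline{\mathbf x})(\mathbf x_i-\overline{\mathbf x})^{\mathrm T},\qquad \widehat{\boldsymbol\Theta}=\widehat{\boldsymbol\Sigma}^{-1}\widehat{\boldsymbol\Lambda}\widehat{\boldsymbol\Sigma}^{-1}.$$

The CUME estimate $\widehat{\mathbf P}$ is the leading projection of $\widehat{\boldsymbol\Theta}$. If $\widehat{\boldsymbol\Sigma}$ is singular, take any projection of rank $d$.

The assumptions are those of Wang, Yu and Zhu (2021), with a constant $c_0$ that does not depend on $n$.

- **(A1)** $\lambda_d(\boldsymbol\Lambda)\ge c_0^{-1}$.
- **(A2)** $c_0^{-1}\le\lambda_p(\boldsymbol\Sigma)\le\lambda_1(\boldsymbol\Sigma)\le c_0$.
- **(A3)** $\operatorname{pr}(|\mathbf e^{\mathrm T}\mathbf x|\ge t)\le\exp(1-c_0t^2)$ for all unit vectors $\mathbf e$ and all $t\ge0$.

**Theorem 1.** *Suppose that* (A1)–(A3) *hold and $p=o(n)$. Then*

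1. $\|\widehat{\boldsymbol\Sigma}-\boldsymbol\Sigma\|^2=O_p(p/n)$ *and* $\|\widehat{\boldsymbol\Lambda}-\boldsymbol\Lambda\|^2\le\|\widehat{\boldsymbol\Lambda}-\boldsymbol\Lambda\|_F^2=O_p(p/n)$;
2. $\|\widehat{\mathbf P}-\mathbf P\|_F^2=2d\{1-r^2(d)\}=O_p(p/n)$;
3. $\|\widehat{\mathbf P}-\mathbf P\|^2=O_p(p/n)$.

Since $p\le\max(p,\log n)$, this contains every assertion of Theorem 1 of Wang, Yu and Zhu (2021). The proof rests on the inequality

$$E\|\widehat{\boldsymbol\Lambda}-\boldsymbol\Lambda\|_F\le 7\left\{\frac{\|\boldsymbol\Sigma\|\operatorname{trace}(\boldsymbol\Sigma)}{n}\right\}^{1/2}+\frac{9\operatorname{trace}(\boldsymbol\Sigma)}{n}, \tag{2.1}$$

which holds for all $n$ and $p$ under the sole condition $E\|\mathbf x\|^2<\infty$. We do not need to assume that $d$ is bounded, since (A1) and (A2) turn out to imply $d\le c_0^2$.

To show that the condition $p=o(n)$ cannot be dropped, Wang, Yu and Zhu (2021) use the following example, in which $\boldsymbol\Sigma$ is known.

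**Example 1.** Let $Y=X_1+\sigma\varepsilon$, where $X_1,\dots,X_p,\varepsilon$ are independent standard normal variables. Here $d=1$ and $\mathbf P$ projects onto the first coordinate axis. Take $\widehat{\mathbf P}$ to be the leading projection of $\widehat{\boldsymbol\Lambda}$. If $p/n\to\gamma\in(0,\infty)$, then

$$\operatorname{pr}\left\{\|\widehat{\mathbf P}-\mathbf P\|_F^2\ge\frac{\gamma}{1+3\gamma}\right\}\longrightarrow1. \tag{2.2}$$

This lower bound does not involve $\sigma$. It exceeds the bound $\gamma/\{6\pi^2(1+\sigma^2)(1+\gamma)^2\}$ that they obtain for $\gamma\in(0,1)$.

### 2.3. The regularized estimate when $\log p=o(n)$

For larger $p$, Wang, Yu and Zhu (2021) proceed in two stages.

**Estimation of $\boldsymbol\Omega$.** The first stage is the CLIME estimate, which we define as in Cai, Liu and Luo (2011). Let $\widehat{\boldsymbol\Omega}$ minimize $\sum_{k,l}|\mathbf A_{k,l}|$ subject to $\|\widehat{\boldsymbol\Sigma}\mathbf A-\mathbf I\|_\infty\le\lambda_{1n}$. The symmetric matrix $\widehat{\boldsymbol\Omega}_s$ has, in positions $(k,l)$ and $(l,k)$, whichever of $\widehat{\boldsymbol\Omega}_{k,l}$ and $\widehat{\boldsymbol\Omega}_{l,k}$ is smaller in absolute value.

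**Thresholding estimation of $\boldsymbol\Theta$.** Form $\widehat{\boldsymbol\Omega}_s\widehat{\boldsymbol\Lambda}\widehat{\boldsymbol\Omega}_s$, and set to zero each entry whose absolute value is below $\lambda_{2n}$. Call the result $\widehat{\boldsymbol\Theta}_s$, and its leading projection $\widehat{\mathbf P}_s$.

Their sparsity conditions are that, for some fixed $0\le q<1$ and with $0^0=0$,

$$\|\boldsymbol\Omega\|_1\le c_0,\qquad \max_k\sum_l|\boldsymbol\Omega_{k,l}|^q\le s_1,\qquad \max_k\sum_l|\boldsymbol\Theta_{k,l}|^q\le s_2, \tag{2.3}$$

where $s_1$ and $s_2$ may depend on $p$. For $p\ge2$, put

$$\delta=(\log p/n)^{1/2},\qquad \rho_n=\min(1,s_1\delta^{1-q})+s_2\delta^{1-q}.$$

**Theorem 2.** *Suppose that* (A1)–(A3) *and* (2.3) *hold and $\log p=o(n)$. Let $\lambda_{1n}=C_1\delta$ and $\lambda_{2n}=C_2\delta$, with sufficiently large constants $C_1$ and $C_2$. Then $\|\widehat{\boldsymbol\Theta}_s-\boldsymbol\Theta\|=O_p(\rho_n)$.*

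**Theorem 3.** *In the setting of Theorem 2, $\|\widehat{\mathbf P}_s-\mathbf P\|\le\|\widehat{\mathbf P}_s-\mathbf P\|_F=O_p(\rho_n)$.*

These results imply Theorems 2 and 3 of Wang, Yu and Zhu (2021), whose rate is $s_1^{1-q}s_2\delta^{(1-q)^2}$. Indeed, $s_1\ge\|\boldsymbol\Omega\|_1^q\ge c_0^{-q}$ and $s_2\ge\|\boldsymbol\Theta\|_1^q\ge c_0^{-3q}$. Together with $\min(1,t)\le t^{1-q}$ and $\delta\to0$, this shows that each term of $\rho_n$ is at most a constant multiple of their rate. When $q=0$, the product $s_1s_2$ is replaced by the sum $s_1+s_2$.

## 3. Conclusion

The CUME matrix depends on the cumulative means only through an average, and a second moment is enough to control that average. The consistency theorem then follows from standard facts about the sample covariance matrix and eigenvectors. Assumption (A3) serves only to bound $\|\widehat{\boldsymbol\Sigma}-\boldsymbol\Sigma\|$. Theorem 1 therefore remains true under (A1) and (A2) for any covariates for which this error is $O_p\{(p/n)^{1/2}\}$.

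## Supplementary Material

All the estimates and their targets are unchanged when $\mathbf x$ is translated, and centering preserves subGaussianity up to a change of constant. We therefore assume $E\mathbf x=\mathbf 0$. The letters $c$ and $C$ denote positive constants that do not depend on $n$ or $p$, and $\widehat F$ is the empirical distribution function of the responses.

### S1. Proof of Theorem 1

**Step 1: The CUME matrix.** Write $\tau=\operatorname{trace}(\boldsymbol\Sigma)=E\|\mathbf x\|^2$. For a unit vector $\mathbf e$, we have $|\mathbf e^{\mathrm T}\mathbf m(y)|\le E|\mathbf e^{\mathrm T}\mathbf x|\le\|\boldsymbol\Sigma\|^{1/2}$. Hence

$$\|\mathbf m(y)\|^2\le\|\boldsymbol\Sigma\|\le\tau\quad\text{for all }y. \tag{S.1}$$

Put $\boldsymbol\xi_i=\mathbf x_iI(Y_i\le Y_1)-\mathbf m(Y_1)$, so that

$$\widehat{\mathbf m}(Y_1)-\mathbf m(Y_1)=\frac1n\sum_{i=1}^n\boldsymbol\xi_i-\widehat F(Y_1)\,\overline{\mathbf x}. \tag{S.2}$$

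For $j\ge2$, the vector $\boldsymbol\xi_j$ has conditional mean zero given the first $j-1$ observations, and those observations determine $\boldsymbol\xi_1,\dots,\boldsymbol\xi_{j-1}$. Thus $E(\boldsymbol\xi_i^{\mathrm T}\boldsymbol\xi_j)=0$ whenever $i<j$. Also, $E\|\boldsymbol\xi_i\|^2\le4\tau$ by (S.1). The two terms on the right of (S.2) therefore have mean squared length at most $4\tau/n$ and $\tau/n$, respectively.

Let $\widehat{\mathbf M}$ and $\mathbf M$ be the $p\times n$ matrices with $k$th columns $n^{-1/2}\widehat{\mathbf m}(Y_k)$ and $n^{-1/2}\mathbf m(Y_k)$, and let $\mathbf D=\widehat{\mathbf M}-\mathbf M$. The columns of $\mathbf D$ are identically distributed, so Minkowski's inequality gives

$$E\|\mathbf D\|_F^2=E\|\widehat{\mathbf m}(Y_1)-\mathbf m(Y_1)\|^2\le9\tau/n.$$

Because $\widehat{\boldsymbol\Lambda}=\widehat{\mathbf M}\widehat{\mathbf M}^{\mathrm T}$,

$$\widehat{\boldsymbol\Lambda}-\boldsymbol\Lambda=\mathbf D\mathbf M^{\mathrm T}+\mathbf M\mathbf D^{\mathrm T}+\mathbf D\mathbf D^{\mathrm T}+(\mathbf M\mathbf M^{\mathrm T}-\boldsymbol\Lambda). \tag{S.3}$$

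By (S.1), $\|\mathbf M\|_F^2\le\|\boldsymbol\Sigma\|$. Moreover, $\mathbf M\mathbf M^{\mathrm T}$ is the average of the independent matrices $\mathbf m(Y_k)\mathbf m^{\mathrm T}(Y_k)$, each with mean $\boldsymbol\Lambda$, so

$$E\|\mathbf M\mathbf M^{\mathrm T}-\boldsymbol\Lambda\|_F^2\le n^{-1}E\|\mathbf m(Y)\|^4\le\|\boldsymbol\Sigma\|^2/n. \tag{S.4}$$

Taking Frobenius norms and expectations in (S.3) yields

$$E\|\widehat{\boldsymbol\Lambda}-\boldsymbol\Lambda\|_F\le6(\|\boldsymbol\Sigma\|\tau/n)^{1/2}+9\tau/n+\|\boldsymbol\Sigma\|n^{-1/2}.$$

This proves (2.1). Under (A2), $\tau\le c_0p$, and so $\|\widehat{\boldsymbol\Lambda}-\boldsymbol\Lambda\|_F=O_p\{(p/n)^{1/2}\}$ by Markov's inequality.

**Step 2: The covariance matrix.** We use Bernstein's inequality in the following form (Vershynin (2018, Sec. 2.8)). If $Z_1,\dots,Z_n$ are independent and centered, with $E\exp(|Z_i|/K)\le2$, then

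$$\operatorname{pr}\Big(\Big|n^{-1}\sum_iZ_i\Big|>t\Big)\le2\exp(-cnt^2)\quad\text{for }0<t\le1,$$

where $c$ depends only on $K$. By (A3), this applies to $Z_i=(\mathbf e^{\mathrm T}\mathbf x_i)^2-\mathbf e^{\mathrm T}\boldsymbol\Sigma\mathbf e$, with the same $K$ for every unit vector $\mathbf e$.

Let $\mathcal N$ be a maximal $1/4$-separated subset of the unit sphere. Comparing volumes gives $|\mathcal N|\le9^p$. Every unit vector is within $1/4$ of $\mathcal N$, so a symmetric matrix satisfies $\|\mathbf A\|\le\max_{\mathbf e\in\mathcal N}|\mathbf e^{\mathrm T}\mathbf A\mathbf e|+\|\mathbf A\|/2$. Put $\mathbf S=n^{-1}\sum_i\mathbf x_i\mathbf x_i^{\mathrm T}$. For fixed $L$ and large $n$, the union bound gives

$$\operatorname{pr}\{\|\mathbf S-\boldsymbol\Sigma\|>2L(p/n)^{1/2}\}\le2\{9\exp(-cL^2)\}^p.$$

The right side tends to zero as $L\to\infty$, uniformly in $p\ge1$. Finally, $E\|\widehat{\boldsymbol\Sigma}-\mathbf S\|=E\|\overline{\mathbf x}\|^2\le c_0p/n$. This completes the proof of statement 1.

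**Step 3: The projection.** By (A1), (A2) and (S.1),

$$d/c_0\le\operatorname{trace}(\boldsymbol\Lambda)=E\|\mathbf m(Y)\|^2\le c_0,\qquad \lambda_d(\boldsymbol\Theta)\ge\lambda_p^2(\boldsymbol\Omega)\lambda_d(\boldsymbol\Lambda)\ge c_0^{-3}. \tag{S.5}$$

Let $\mathbf A$ be any symmetric matrix, with leading projection $\mathbf Q$. Since $\lambda_k(\boldsymbol\Theta)=0$ for $k>d$, Weyl's inequality gives

$$\|(\mathbf I-\mathbf Q)\mathbf A\|=\max_{k>d}|\lambda_k(\mathbf A)|\le\|\mathbf A-\boldsymbol\Theta\|,$$

where an empty maximum is zero. Hence $\|(\mathbf I-\mathbf Q)\boldsymbol\Theta\|\le2\|\mathbf A-\boldsymbol\Theta\|$. Apply this to orthonormal eigenvectors $\mathbf v_1,\dots,\mathbf v_d$ of $\boldsymbol\Theta$ with nonzero eigenvalues. By (S.5), $\|(\mathbf I-\mathbf Q)\mathbf v_k\|\le2c_0^3\|\mathbf A-\boldsymbol\Theta\|$ and $d\le c_0^2$. Therefore

$$\|\mathbf Q-\mathbf P\|_F^2=2\{d-\operatorname{trace}(\mathbf Q\mathbf P)\}=2\sum_{k=1}^d\|(\mathbf I-\mathbf Q)\mathbf v_k\|^2\le8c_0^8\|\mathbf A-\boldsymbol\Theta\|^2. \tag{S.6}$$

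By Step 2 and (A2), with probability tending to one, $\widehat{\boldsymbol\Sigma}$ is invertible and $\|\widehat{\boldsymbol\Sigma}^{-1}\|\le2c_0$. Thus $\widehat{\boldsymbol\Sigma}^{-1}-\boldsymbol\Omega=\widehat{\boldsymbol\Sigma}^{-1}(\boldsymbol\Sigma-\widehat{\boldsymbol\Sigma})\boldsymbol\Omega$ has norm $O_p\{(p/n)^{1/2}\}$. By Step 1 and $\|\boldsymbol\Lambda\|\le c_0$, the same is true of each term in

$$\widehat{\boldsymbol\Theta}-\boldsymbol\Theta=\widehat{\boldsymbol\Sigma}^{-1}(\widehat{\boldsymbol\Lambda}-\boldsymbol\Lambda)\widehat{\boldsymbol\Sigma}^{-1}+(\widehat{\boldsymbol\Sigma}^{-1}-\boldsymbol\Omega)\boldsymbol\Lambda\widehat{\boldsymbol\Sigma}^{-1}+\boldsymbol\Omega\boldsymbol\Lambda(\widehat{\boldsymbol\Sigma}^{-1}-\boldsymbol\Omega).$$

Taking $\mathbf A=\widehat{\boldsymbol\Theta}$ in (S.6) proves statement 2. Statement 3 follows from $\|\cdot\|\le\|\cdot\|_F$. ∎

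### S2. Proof of Example 1

Partition the $n\times p$ data matrix as $\mathbf X=(\mathbf u,\mathbf Z)$, where $\mathbf u$ is its first column. We have $\widehat{\mathbf M}=\mathbf X^{\mathrm T}\mathbf W$, with $\mathbf W_{i,k}=n^{-3/2}\{I(Y_i\le Y_k)-\widehat F(Y_k)\}$. Setting $\mathbf w=\mathbf W\mathbf W^{\mathrm T}\mathbf u$, we obtain

$$\widehat{\boldsymbol\Lambda}=\begin{pmatrix}a&\mathbf b^{\mathrm T}\\ \mathbf b&\mathbf G\end{pmatrix},\qquad a=\mathbf u^{\mathrm T}\mathbf w,\quad \mathbf b=\mathbf Z^{\mathrm T}\mathbf w.$$

If $Y_i$ is the smallest response, then $\widehat{\mathbf m}(Y_i)=(\mathbf x_i-\overline{\mathbf x})/n$. For $n\ge2$, it follows that $a>0$, and hence $\mathbf w\ne\mathbf 0$, almost surely. Since $\mathbf Z$ is independent of $\mathbf w$, we have $\|\mathbf b\|^2/\|\mathbf w\|^2\sim\chi^2_{p-1}$. Also $\|\mathbf u\|^2\sim\chi^2_n$, so

$$T=\frac{\|\mathbf b\|^2}{\|\mathbf u\|^2\|\mathbf w\|^2}\longrightarrow\gamma\quad\text{in probability.}$$

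Let $\mu=\lambda_1(\widehat{\boldsymbol\Lambda})$, with unit eigenvector $(\alpha,\mathbf v^{\mathrm T})^{\mathrm T}$. The eigenvalue equation gives $\alpha\mathbf b=(\mu\mathbf I-\mathbf G)\mathbf v$. The eigenvalues of $\mathbf G$ lie in $[0,\mu]$, so $|\alpha|\|\mathbf b\|\le\mu\|\mathbf v\|$. The spectral decomposition of the positive semidefinite matrix $\widehat{\boldsymbol\Lambda}$ gives $\mu\alpha^2\le a\le\|\mathbf u\|\|\mathbf w\|$. Together, these inequalities yield $T\alpha^6\le\|\mathbf v\|^2$.

With $z=\|\mathbf v\|^2=1-\alpha^2$, we get $z\ge T(1-z)^3\ge T(1-3z)$. Consequently,

$$\|\widehat{\mathbf P}-\mathbf P\|_F^2=2z\ge\frac{2T}{1+3T}.$$

The right side converges in probability to $2\gamma/(1+3\gamma)$, which proves (2.2). ∎

### S3. Proofs of Theorems 2 and 3

By passing to subsequences, we may assume that either $p$ is fixed or $p\to\infty$. If $p$ is fixed, the CLIME constraint and Theorem 1 give $\widehat{\boldsymbol\Omega}_s-\boldsymbol\Omega=O_p(\delta)$ and $\widehat{\boldsymbol\Lambda}-\boldsymbol\Lambda=O_p(\delta)$. Thresholding moves each entry by at most $C_2\delta$, so $\|\widehat{\boldsymbol\Theta}_s-\boldsymbol\Theta\|=O_p(\delta)=O_p(\rho_n)$. From now on, let $p\to\infty$.

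**Step 1: Entrywise errors.** We claim that, with probability tending to one,

$$\|\widehat{\boldsymbol\Sigma}-\boldsymbol\Sigma\|_\infty\le C_0\delta,\qquad \|\widehat{\boldsymbol\Lambda}-\boldsymbol\Lambda\|_\infty\le C_0\delta, \tag{S.7}$$

where $C_0$ depends only on $c_0$.

We use the norm $\|Z\|_{\psi_2}=\inf\{t>0:E\exp(Z^2/t^2)\le2\}$. Independent centered variables satisfy $\|\sum_iZ_i\|_{\psi_2}^2\le C\sum_i\|Z_i\|_{\psi_2}^2$ (Vershynin (2018, Prop. 2.6.1)). In particular, each coordinate of $\overline{\mathbf x}$ has $\psi_2$-norm at most $Cn^{-1/2}$. This fact, Bernstein's inequality for the entries of $\mathbf S$, and a union bound give the first half of (S.7).

For the second half, let $\Delta_k$ be the $k$th coordinate of (S.2). Given the first observation, $\boldsymbol\xi_2,\dots,\boldsymbol\xi_n$ are independent and centered, with uniformly subGaussian coordinates. Thus the coordinates of each of $n^{-1}\boldsymbol\xi_1$, $n^{-1}\sum_{i\ge2}\boldsymbol\xi_i$ and $\widehat F(Y_1)\overline{\mathbf x}$ have $\psi_2$-norm at most $Cn^{-1/2}$. Hence $E\exp(cn\Delta_k^2)\le2$.

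The squared length of the $k$th row $\mathbf D_k$ of $\mathbf D$ is an average of $n$ variables, each distributed as $\Delta_k^2$. By convexity, $E\exp(cn\|\mathbf D_k\|^2)\le2$, and therefore

$$\operatorname{pr}\Big(\max_k\|\mathbf D_k\|^2>2\delta^2/c\Big)\le2/p.$$

The rows of $\mathbf M$ have length at most $c_0^{1/2}$. By the Cauchy–Schwarz inequality, the entries of the first three terms of (S.3) are thus bounded by $C\delta$ with probability tending to one. The last term has Frobenius norm $O_p(n^{-1/2})=o_p(\delta)$ by (S.4). This proves (S.7).

The remaining steps are deterministic. Assume (S.7), and take $C_1\ge c_0C_0$ and $C_2\ge2c_0^2C_0$.

**Step 2: The precision matrix.** This step follows Cai, Liu and Luo (2011). Since $\|(\widehat{\boldsymbol\Sigma}-\boldsymbol\Sigma)\boldsymbol\Omega\|_\infty\le\lambda_{1n}$, the matrix $\boldsymbol\Omega$ is feasible. The minimization separates over columns. Each column of $\widehat{\boldsymbol\Omega}$, and hence of $\widehat{\boldsymbol\Omega}_s$, therefore has $\ell_1$-norm at most that of the corresponding column of $\boldsymbol\Omega$. In particular, $\|\widehat{\boldsymbol\Omega}_s\|_1\le c_0$. The identity

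$$\widehat{\boldsymbol\Omega}-\boldsymbol\Omega=\boldsymbol\Omega\{(\boldsymbol\Sigma-\widehat{\boldsymbol\Sigma})\widehat{\boldsymbol\Omega}+(\widehat{\boldsymbol\Sigma}\widehat{\boldsymbol\Omega}-\mathbf I)\}$$

gives $\|\widehat{\boldsymbol\Omega}_s-\boldsymbol\Omega\|_\infty\le\|\widehat{\boldsymbol\Omega}-\boldsymbol\Omega\|_\infty\le2c_0\lambda_{1n}$.

Any real numbers $\widehat\omega$ and $\omega$ satisfy

$$|\widehat\omega-\omega|\le|\widehat\omega|-|\omega|+2\min(|\omega|,|\widehat\omega-\omega|).$$

Sum this over a column of $\widehat{\boldsymbol\Omega}_s$ and $\boldsymbol\Omega$, and use $\min(|\omega|,t)\le|\omega|^qt^{1-q}$. The result is $\|\widehat{\boldsymbol\Omega}_s-\boldsymbol\Omega\|_1\le2s_1(2c_0\lambda_{1n})^{1-q}$. This norm is also at most $2c_0$, so

$$\|\widehat{\boldsymbol\Omega}_s-\boldsymbol\Omega\|\le C\min(1,s_1\delta^{1-q}).$$

**Step 3: Thresholding.** We adapt the argument of Bickel and Levina (2008), measuring the two sources of error in different norms. Write $\widehat{\boldsymbol\Omega}_s\widehat{\boldsymbol\Lambda}\widehat{\boldsymbol\Omega}_s=\boldsymbol\Theta+\mathbf R+\mathbf N$, where

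$$\mathbf R=\widehat{\boldsymbol\Omega}_s\boldsymbol\Lambda\widehat{\boldsymbol\Omega}_s-\boldsymbol\Omega\boldsymbol\Lambda\boldsymbol\Omega,\qquad \mathbf N=\widehat{\boldsymbol\Omega}_s(\widehat{\boldsymbol\Lambda}-\boldsymbol\Lambda)\widehat{\boldsymbol\Omega}_s.$$

Put $\lambda=\lambda_{2n}$. Since $\|\boldsymbol\Lambda\|_F\le\operatorname{trace}(\boldsymbol\Lambda)\le c_0$, Steps 1 and 2 give

$$\|\mathbf R\|_F\le2c_0^2\|\widehat{\boldsymbol\Omega}_s-\boldsymbol\Omega\|\le C\min(1,s_1\delta^{1-q}),\qquad \|\mathbf N\|_\infty\le c_0^2C_0\delta\le\lambda/2.$$

Let $\theta$, $r$ and $\nu$ be corresponding entries of $\boldsymbol\Theta$, $\mathbf R$ and $\mathbf N$.

- If the entry is kept, then $|\nu|\le\lambda/2\le|\theta|+|r|$. Its error $|r+\nu|$ is thus at most $2|r|+\min(|\theta|,\lambda)$.
- If the entry is set to zero, then $|\theta|\le|r|+3\lambda/2$. Its error $|\theta|$ is thus at most $|r|+2\min(|\theta|,\lambda)$.

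In both cases,

$$|(\widehat{\boldsymbol\Theta}_s-\boldsymbol\Theta)_{k,l}|\le2|\mathbf R_{k,l}|+2|\boldsymbol\Theta_{k,l}|^q\lambda^{1-q}.$$

Replacing the entries of a matrix by upper bounds for their absolute values cannot decrease its spectral norm. Bound the first matrix on the right by its Frobenius norm, and the second, which is symmetric, by its largest row sum. This gives

$$\|\widehat{\boldsymbol\Theta}_s-\boldsymbol\Theta\|\le2\|\mathbf R\|_F+2s_2\lambda^{1-q}\le C\rho_n,$$

which proves Theorem 2. Theorem 3 follows from (S.6) with $\mathbf A=\widehat{\boldsymbol\Theta}_s$. ∎

## References

Bickel, P. J. and Levina, E. (2008). Covariance regularization by thresholding. *The Annals of Statistics* **36**, 2577–2604.

Cai, T., Liu, W. and Luo, X. (2011). A constrained $\ell_1$ minimization approach to sparse precision matrix estimation. *Journal of the American Statistical Association* **106**, 594–607.

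Cook, R. D. (1998). *Regression Graphics: Ideas for Studying Regressions through Graphics*. John Wiley & Sons.

Davis, C. and Kahan, W. M. (1970). The rotation of eigenvectors by a perturbation. III. *SIAM Journal on Numerical Analysis* **7**, 1–46.

Li, K.-C. (1991). Sliced inverse regression for dimension reduction. *Journal of the American Statistical Association* **86**, 316–327.

Lin, Q., Zhao, Z. and Liu, J. S. (2018). On consistency and sparsity for sliced inverse regression in high dimensions. *The Annals of Statistics* **46**, 580–610.

Liu, J., Zhang, Y. and Li, J. (2026). Sufficient dimension reduction via inverse conditional mean or variance independence. arXiv:2605.07362.

Mai, Q., Shao, X., Wang, R. and Zhang, X. (2023). Slicing-free inverse regression in high-dimensional sufficient dimension reduction. arXiv:2304.06201.

Vershynin, R. (2018). *High-Dimensional Probability: An Introduction with Applications in Data Science*. Cambridge University Press.

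Wang, C., Yu, Z. and Zhu, L. (2021). On cumulative slicing estimation for high dimensional data. *Statistica Sinica* **31**, 223–242.

Yao, F., Lei, E. and Wu, Y. (2015). Effective dimension reduction for sparse functional data. *Biometrika* **102**, 421–437.

Yu, Y., Wang, T. and Samworth, R. J. (2015). A useful variant of the Davis–Kahan theorem for statisticians. *Biometrika* **102**, 315–323.

Zhu, L.-P., Zhu, L.-X. and Feng, Z.-H. (2010). Dimension reduction in regressions through cumulative slicing estimation. *Journal of the American Statistical Association* **105**, 1455–1466.
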